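\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\one}{\mathbf 1}
\newcommand{\lo}{\underline\sigma}
\newcommand{\hi}{\overline\sigma}
\newcommand{\Bd}{\mathcal B}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Sharp Thresholds for Convergence and Periodic Solutions of Dynamic Financial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Organizations that hold each other's shares and pay a cost upon failure may keep failing and recovering forever. For a discrete-time model of this process, Stella, Bauso, Blanchini and Colaneri showed that trajectories bounded away from the failure thresholds are asymptotically periodic, and that period $2$ is impossible. We sharpen both results in terms of the Frobenius eigenvalue $\lambda_F$ of the matrix of cross-holdings. First, in a network of $n$ organizations with $\lambda_F<1/2+2^{-n-6}$, every trajectory converges, however close it comes to the thresholds. Second, for each $h\ge2$ we determine exactly the values of $\lambda_F$ for which some network has a solution of minimal period $h$. Periods $2$ and $3$ are the only ones that never occur. Third, for each $n\ge5$ we construct a network with at most $n$ organizations and $\lambda_F<1/2+2^{-n+3}$ in which an open set of initial states gives trajectories that are not asymptotically periodic.
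\end{abstract}

\begin{IEEEkeywords}
Systemic risk; Financial network; Monotone system; Periodic solution; Piecewise contraction.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{hen} a bank or a firm fails, its shareholders lose value and may fail in turn. When it recovers, the gain travels along the same links. An analysis based on equilibria presumes that these two processes eventually stop. In this paper, we determine how large the cross-holdings can be before this presumption breaks down, and which oscillations then become possible.

\textit{Related Works}. Network models of contagion go back to Eisenberg and Noe \cite{EN}. Elliott, Golub and Jackson \cite{EGJ} studied equilibria in the presence of cross-holdings and discontinuous failure costs. Stella, Bauso, Blanchini and Colaneri \cite{S24} introduced a dynamic version of that model, characterized its equilibria and studied two extremal monotone trajectories.

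The closest work to ours is the sequel \cite{S25}. Its Theorem~8 states that every \emph{non-critical} trajectory, namely, one that stays at a positive distance from the failure thresholds, approaches an equilibrium or a periodic solution. Its Theorem~7 excludes period $2$, and its Example~2 has period $8$. Non-criticality is a hypothesis on the whole future of a trajectory. Whether it can be removed, and which other periods occur, is not settled there.

The model is a piecewise affine contraction. For piecewise contractions, Catsigeras \emph{et al.} \cite{CGMU} showed that an attractor that avoids the discontinuities consists of finitely many periodic orbits. Gaiv\~ao and Pires \cite{GP} considered injective affine pieces separated by hyperplanes. For almost every position of the hyperplanes, they proved asymptotic periodicity of the orbits that never hit them. These results do not give a test on the parameters of a given network, and they do not distinguish equilibria from cycles.

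We borrow four ideas. Bounding a growth rate by an adapted norm with a polyhedral unit ball is classical \cite{RS,B99}. Building a travelling wave from its sign pattern is standard for bistable lattices \cite{CF}, and our waves of period $h\ge6$ extend \cite[Example~2]{S25}. The scalar aperiodic orbit in Section~\ref{sec:aper} is the known orbit of a contracted rotation \cite{LN1,LN2}. Doubling a variable in order to embed negative feedback in a monotone system appears, e.g., in \cite{ESS}. What we need from these works is proved below.

\textit{Contribution}. Let $\lambda_F$ be the Frobenius eigenvalue of the matrix of cross-holdings. Theorem~\ref{th:conv} removes non-criticality from \cite[Theorem~8]{S25} when $\lambda_F<1/2+2^{-n-6}$, and strengthens its conclusion to convergence, for all assets, failure costs and initial states. Theorem~\ref{th:per} extends \cite[Theorem~7]{S25} to all periods: it gives explicit numbers $\rho_h$ such that minimal period $h$ occurs in some network exactly when $\rho_h<\lambda_F<1$. Theorem~\ref{th:aper} shows that, for every value of $\lambda_F$ in $(1/2,1)$, there is a network for which non-criticality cannot be removed. For networks with at most $n$ organizations, the resulting threshold is $1/2+\Theta(2^{-n})$.

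Section~\ref{sec:problem} recalls the model and Section~\ref{sec:prel} collects elementary facts. Sections~\ref{sec:conv}, \ref{sec:per} and \ref{sec:aper} contain the three theorems. Section~\ref{sec:conc} states what remains open.

\medskip\noindent\textbf{Notation}.
We write $\one$ for the all-ones vector and $I$ for the identity matrix. Inequalities between vectors or matrices are entrywise. The map $\phi$ acts entrywise, with $\phi(s)=1$ for $s<0$ and $\phi(s)=0$ for $s\ge0$. For $C\ge0$, the Frobenius eigenvalue $\lambda_F(C)$ is its spectral radius. Given $c>0$, we set
\[
\sigma_0=0,\qquad \sigma_k=c+c^2+\dots+c^k,\qquad
\lo_k=\min\{1,\sigma_k\},\qquad \hi_k=\max\{1,\sigma_k\}.
\]
Thus $\sigma_k=c(1+\sigma_{k-1})$ for $k\ge1$.

\section{Problem Formulation}\label{sec:problem}
In the model of \cite{S24,S25}, the equity values of $n$ organizations obey
\[
V(t+1)=CV(t)+D\pi-B\phi(V(t)-\underline V).
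\]
Here $C_{ij}$ is the fraction of organization $j$ owned by $i$, the vector $D\pi$ is the income from primitive assets, $\underline V$ contains the failure thresholds, and $B={\rm diag}(\beta)$ contains the failure costs. With $x=V-\underline V$ and $r=(C-I)\underline V+D\pi$, this reads
\begin{equation}\label{eq:model}
x(t+1)=Cx(t)+r-B\phi(x(t)).
\end{equation}
A \emph{network} is a system \eqref{eq:model} under the assumptions of \cite{S25}: the matrix $C$ is nonnegative and nonsingular, $C_{ii}=0$, $\one^\top C<\one^\top$, and $\beta_i>0$. In particular, $\lambda_F(C)<1$. Every $r\in\mathbb R^n$ is admissible. Indeed, one may take $D\pi\ge\beta$ with $D\pi>r$, and set $\underline V=(I-C)^{-1}(D\pi-r)>0$.

\begin{definition}
The \emph{pattern} of a trajectory is the sequence $\phi(x(t))$. The trajectory is \emph{non-critical} if $\inf_{i,t}|x_i(t)|>0$. It is \emph{asymptotically periodic} if $x(t)-\bar x(t)\to0$ for some periodic, possibly constant, sequence $\bar x$.
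\end{definition}

\section{Preliminary Results}\label{sec:prel}
Since $\lambda_F(C)<1$, all trajectories are bounded. Two trajectories differ by $C^t(x(0)-x'(0))$ for as long as their patterns have agreed. Hence, non-critical periodic solutions are locally asymptotically stable.

\begin{lemma}\label{lem:pattern}
A trajectory is asymptotic to an $h$-periodic sequence if and only if its pattern is eventually $h$-periodic.
\end{lemma}

\textit{Proof}. Necessity holds because $B\phi(x(t))=Cx(t)+r-x(t+1)$ takes finitely many values. For sufficiency, a Schur stable linear system with an $h$-periodic input has a unique $h$-periodic solution, which attracts all others. \eop

Given a binary sequence $\chi$, we call $p$ a \emph{recovery time} if $\chi(p)=0$ and $\chi(p+1)=1$. We call $q$ a \emph{failure time} if $\chi(q)=1$ and $\chi(q+1)=0$. Along a trajectory, let
\[
\chi_i(t)=1-\phi(x_i(t)),\qquad u_i(t)=(Cx(t))_i+r_i,\qquad y_i(t)=x_i(t+1).
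\]

\begin{lemma}\label{lem:switch}
We have $y_i=u_i+\beta_i\chi_i-\beta_i$. Moreover, $\beta_i<u_i(p)-u_i(q)$ for every recovery time $p$ and every failure time $q$ of $\chi_i$.
\end{lemma}

\textit{Proof}. The identity is \eqref{eq:model}. It gives $u_i(p)-\beta_i=y_i(p)\ge0>y_i(q)=u_i(q)$. \eop

\begin{definition}\label{def:rho}
Let $\rho_2=\rho_3=1$. For $h\ge4$, let $\rho_h$ be the positive root $c$ of
\[
c^2+c^4=1\quad(h=4),\qquad c+c^3=1\quad(h=5),\qquad \sigma_a\sigma_b=1\quad(h\ge6),
\]
where $a=\lfloor h/2\rfloor-1$ and $b=\lceil h/2\rceil-1$.
\end{definition}

The values for $h=4,\dots,8$ are approximately $0.786$, $0.682$, $0.618$, $0.576$ and $0.544$.

\begin{lemma}\label{lem:rho}
The sequence $(\rho_h)_{h\ge3}$ is strictly decreasing, $\rho_7^2<1/3$, and $1/2<\rho_{2m}<1/2+2^{-m}$ for $m\ge3$.
\end{lemma}

\textit{Proof}. Monotonicity follows by comparing the defining equations, the one for $h=6$ being $c+c^2=1$. At $c=1/\sqrt3$ we have $\sigma_2\sigma_3=(5+7c)/9>1$. Finally, $(1-c)(\sigma_{m-1}-1)=2c-1-c^m$. This is negative at $c=1/2$. It is positive at $c=1/2+2^{-m}$, because $(1+2^{1-m})^m<2$ for $m\ge3$. \eop

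\section{Convergence of All Trajectories}\label{sec:conv}
By Lemma~\ref{lem:switch}, an organization can at most double the oscillation that it receives. This explains the value $1/2$. To go beyond it, we show that full doubling cannot persist along a chain of holdings that visits an organization twice.

\begin{theorem}\label{th:conv}
Consider a network of $n$ organizations with
\[
\lambda_F(C)<\tfrac12+2^{-n-6}.
\]
Then, the pattern of every trajectory is eventually equal to a constant $\phi^*$, and the trajectory converges to $(I-C)^{-1}(r-B\phi^*)$.
\end{theorem}

\textit{Proof}. Let $\kappa=1/2+2^{-n-6}$. The vector $v=(I-C/\kappa)^{-1}\one$ is positive and satisfies $Cv\le\kappa v$. Replacing $x_i$ by $x_i/v_i$, we may assume $C\one\le\kappa\one$; the column sums play no further role. Fix a trajectory and let
\[
\Delta=\max_i\Big(\limsup_{t\to\infty}x_i(t)-\liminf_{t\to\infty}x_i(t)\Big).
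\]
By Lemma~\ref{lem:pattern}, it suffices to prove $\Delta=0$. We will use the identity
\begin{equation}\label{eq:back}
u_i(t)-u_i(s)=\sum_kC_{ik}\big(y_k(t-1)-y_k(s-1)\big).
\end{equation}

\emph{Step 1: records.} A \emph{record} of size $e\ge1$ is a list $R=(i_j,q_j,p_j,\alpha_j)_{j=1}^e$ in which $p_j$ is a recovery time of organization $i_j$, and $q_j$ is its last failure time before $p_j$. With $P_j=p_j-j$ and $Q_j=q_j-j$, we require:
\begin{itemize}
\item[(R1)] $\max_jQ_j\le P_1<P_2<\dots<P_e$;
\item[(R2)] if $j<k$ and $i_j=i_k$, then $P_j=Q_k$;
\item[(R3)] $\sum_j\alpha_j=1$, $\alpha_j\ge2^{-j}$, and $\alpha_j\ge\sum_{k>j}\alpha_k$.
\end{itemize}
Define
\[
F_i(R)=\sum_j\alpha_j\big(y_i(P_j)-y_i(Q_j)\big).
\]
Take the supremum of $0$ and of all $F_i(R)$, where $i$ is arbitrary and $R$ has size $e$ and $\min_jQ_j\ge T$. Let $M_e$ be its limit as $T\to\infty$. Below, $o(1)$ refers to this limit and is uniform in $i$ and $R$.

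If $\chi_i$ switches infinitely often, Lemma~\ref{lem:switch} and \eqref{eq:back} give $\beta_i\le\kappa M_1$. Otherwise, $y_i-u_i$ is eventually constant. Therefore
\begin{equation}\label{eq:Delta}
\Delta\le\kappa\Delta+\kappa M_1.
\end{equation}

\emph{Step 2: one step backwards.} Fix $i$ and $R$. Call entry $j$ \emph{active} if $\chi_i(Q_j)=0$ and $\chi_i(P_j)=1$. Let $f\in\{0,\dots,e\}$ be maximal such that entries $1,\dots,f$ are active, and let $d=\sum_{j>f}\alpha_j$. By (R2), the organizations $i_1,\dots,i_f$ are distinct, so $f\le n$.

Suppose $f\ge1$. By (R1), organization $i$ has a recovery time $p$ with $\max_{j\le f}Q_j\le p<P_1$. For large $T$, only organizations that switch infinitely often can switch after $T$. Hence, the last failure time $q$ of $i$ before $p$ exists and tends to infinity with $T$. Let $R'$ consist of $(i,q,p,1/2)$ followed by the first $f$ entries of $R$, with their weights divided by $2(1-d)$.

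The list $R'$ clearly satisfies (R1) and (R3). For (R2), only the case $i=i_j$ with $j\le f$ is new. In this case, $\chi_i$ vanishes on $(q_j,p_j]$ while $\chi_i(p_j-j)=1$, so $p_j-q_j\le j$. Thus
\[
Q_j+j\ge P_j\ge P_1+j-1\ge p+j\ge Q_j+j.
\]
It follows that $p=Q_j$, which is (R2) for $R'$. Lemma~\ref{lem:switch} and \eqref{eq:back} now give
\begin{equation}\label{eq:head}
\sum_{j\le f}\alpha_j\big(y_i(P_j)-y_i(Q_j)\big)
\le2(1-d)\sum_kC_{ik}F_k(R')\le2\kappa(1-d)M_{f+1}+o(1).
\end{equation}
The final bound also holds for $f=0$, when $d=1$.

If $f<e$, entry $f+1$ is inactive, so its difference of $y_i$ is at most the corresponding difference of $u_i$, hence at most $\kappa\Delta+o(1)$. Its weight is at least $d/2$ by (R3). Therefore
\begin{equation}\label{eq:tail}
\sum_{j>f}\alpha_j\big(y_i(P_j)-y_i(Q_j)\big)\le\frac{1+\kappa}{2}\,d\Delta+o(1),
\qquad d\ge2^{-f-1}.
\end{equation}

\emph{Step 3: conclusion.} Write $\nu=2\kappa=1+\varepsilon$, with $\varepsilon=2^{-n-5}$. For $1\le k\le n+1$ we have $k\varepsilon\le1/32$, and so
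\begin{equation}\label{eq:nu}
\nu^k<1+2k\varepsilon\le\min\{1+2^k\varepsilon,\ 17/16\}.
\end{equation}
Let $M=\max_{1\le e\le n+1}\nu^{e-1}M_e$, and suppose $M>0$. Let $e$ be the largest index attaining the maximum, and consider records of size $e$.

If $f=e$, then $e\le n$, and \eqref{eq:head} gives $\nu^{e-1}F_i(R)\le\nu^eM_{e+1}+o(1)$. Here $\nu^eM_{e+1}<M$.

If $f<e$, put $k=n+1-f$. Then $d/8\ge2^k\varepsilon$. Since $\kappa<0.51$, we have $\kappa(1+\kappa)/(2-2\kappa)<4/5$. By \eqref{eq:Delta}--\eqref{eq:nu},
\[
\nu^{e-1}F_i(R)\le\big(\nu^k(1-d)+\tfrac78d\big)M+o(1)\le(\nu^k-2^k\varepsilon)M+o(1),
\]
and $\nu^k-2^k\varepsilon<1$.

There are finitely many values of $f$, so $\nu^{e-1}M_e<M$, a contradiction. Hence $M=0$, and $\Delta=0$ by \eqref{eq:Delta}. \eop

\textit{Remark}. The limit is an equilibrium whenever it has no zero entry. The hypothesis holds, for every $n$, if at most half of each organization is held inside the network, i.e., if $\one^\top C\le\frac12\one^\top$.

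\section{Periodic Solutions}\label{sec:per}
The next result locates the point at which each period first appears.

\begin{theorem}\label{th:per}
Let $h\ge2$ and $0<\lambda<1$. There exists a network, of some size, with $\lambda_F(C)=\lambda$ and a solution of minimal period $h$ if and only if
\[
\lambda>\rho_h.
\]
In that case, the solution can be chosen non-critical. In particular, no network has a solution of minimal period $2$ or $3$.
\end{theorem}

For necessity, we construct a seminorm on periodic signals that a single organization amplifies by at most $1/\rho_h$. For sufficiency, we construct waves on rings.

\subsection{The Gain of a Single Organization}
All sequences in this subsection are $h$-periodic and indexed by $\mathbb Z$. We call $(u,\chi,y)$ a \emph{relay triple} if $\chi$ is binary and there is $\beta\ge0$ such that $y-u-\beta\chi$ is constant and $\beta\le u(p)-u(q)$ for all recovery times $p$ and failure times $q$ of $\chi$. This property is preserved by time shifts, by positive scaling of $(u,y)$, and by the symmetry $(u,\chi,y)\mapsto(-u,1-\chi,-y)$.

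For $s\le t<s+h$, the \emph{rise} $[s,t]$ is the functional $w\mapsto w(t)-w(s)$, and the \emph{fall} $[s,t]$ is its negative. Both are \emph{pieces} of length $t-s$. A piece is \emph{active} if its value on $\chi$ is $1$. For $s\le t<s'\le t'<s+h$, the \emph{pair} $W=(s,t,s',t')$ is the functional
\[
W(w)=w(t)-w(s)+w(s')-w(t').
\]
Its \emph{ends} are $(t,t')$. Its \emph{lengths} $k,l$ and its \emph{gaps} $g,g'$ are
\[
k=t-s,\qquad l=t'-s',\qquad g=t'-t-1,\qquad g'=h-2-g.
\]
Note that $k\le g'$ and $l\le g$. Changing the sign of $w$ turns $W$ into $(s',t',s+h,t+h)$, which exchanges $k$ with $l$ and $g$ with $g'$.

\begin{lemma}\label{lem:split}
Every relay triple has the following properties.
\begin{enumerate}
\item The value of an inactive piece on $y$ is at most its value on $u$.
\item If the rise $[s,t]$ is active, there are a recovery time $p\in[s,t)$ and a failure time $q\in[t,s+h)$. For any such times, $y(t)-y(s)$ is at most the value of the pair $(s,p,t,q)$ on $u$.
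\item If both pieces of $W=(s,t,s',t')$ are active, there are a recovery time $p\in[s,t)$ and a failure time $q\in[s',t')$. For any such times,
\begin{equation}\label{eq:split}
W(y)\le W_1(u)+W_2(u),\qquad W_1=(s,p,s',q),\quad W_2=(t'-h,p,t,q).
\end{equation}
\end{enumerate}
\end{lemma}

\textit{Proof}. The value of a piece on $y$ is its value on $u$ plus $\beta$ times its value on $\chi$. The times $p,q$ exist because of the values of $\chi$ at the endpoints of the stated intervals. It remains to use $\beta\le u(p)-u(q)$ and regroup the terms. \eop

\begin{lemma}\label{lem:norm}
For every $h\ge2$, there is a shift-invariant seminorm $N$, vanishing only on constant sequences, such that $\rho_hN(y)\le N(u)$ for every relay triple.
\end{lemma}

\textit{Proof}. Put $c=\rho_h$. We define the unit ball $K$ of $N$ by a finite, shift-invariant list of linear inequalities, each imposed on both $w$ and $-w$. For a constant $\omega>0$ chosen below, the list always includes:
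\begin{itemize}
\item[(K1)] every piece of length $k$ has value at most $\omega\lo_k$.
\end{itemize}
In each case, the full list will imply
\begin{equation}\label{eq:allpairs}
W(w)\le\omega/c\quad\text{for every pair $W$ and every $w\in K$.}
\end{equation}
By homogeneity, it suffices to take $u=cw$ with $w\in K$ and prove $y\in K$. By symmetry, we need only verify the inequalities for $y$, and not for $-y$.

An inactive piece of length $k$ has value at most $c\omega\lo_k$ on $y$. By Lemma~\ref{lem:split}-2), an active one has value at most $c(\omega\sigma_{k-1}+\omega)=\omega\sigma_k$, and also at most $\omega$ by \eqref{eq:allpairs}. Hence $y$ satisfies (K1), and
\begin{equation}\label{eq:stall}
W(y)\le\omega(\lo_k+c\lo_l)\quad\text{if the fall of $W$ is inactive.}
\end{equation}
The case of an inactive rise is symmetric. We now complete the list for each $h$.

\medskip\noindent\emph{Case $h\le3$.} Take $\omega=1$ and no further inequalities. Every pair has $k+l\le1$, so (K1) implies \eqref{eq:allpairs}.

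\medskip\noindent\emph{Case $h=4$.} Let $\tau=c^{-2}=1+c^2$, so that $\tau+1=c^{-4}$. Take $\omega=c^2$; pieces of length one are then bounded by $c^3$. Add, for all $s$,
\begin{align*}
F_s(w)&:=\tau[w(s+1)-w(s)]+[w(s+2)-w(s+3)]\le1,\\
G_s(w)&:=[w(s+2)-w(s)]+c^2[w(s+2)-w(s+1)]\le c.
\end{align*}
A pair with $k,l\ge1$ has the form $(s,s+1,s+2,s+3)$. Its value is $c^4(F_s(w)+F_{s+2}(-w))\le2c^4<c$. Together with (K1), this gives \eqref{eq:allpairs}.

Consider $F_0(y)$. If neither piece is active, it is at most $cF_0(w)\le c$. If both are active, then $p=0$, $q=2$, and it is at most $cF_1(-w)\le c$. If exactly one is active, by symmetry it suffices to bound
\[
c\big(\alpha[w(1)-w(q)]+\alpha'[w(2)-w(3)]\big),\qquad\{\alpha,\alpha'\}=\{\tau,1\},\quad q\in\{1,2,3\}.
\]
For $q\le2$, this is at most $(\tau+1)c^4=1$. For $q=3$ and $\alpha=\tau$, it equals $c\tau G_1(-w)\le1$. For $q=3$ and $\alpha=1$, it equals $c(G_1(-w)+w(2)-w(3))\le c^2+c^4=1$.

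Consider $G_0(y)$. Unless $(\chi(0),\chi(1),\chi(2))=(0,0,1)$, each of its two rises is inactive or starts at a recovery time. Each is then at most $c\omega=c^3$, so $G_0(y)\le(1+c^2)c^3=c$. In the remaining case, $p=1$ and $q\in\{2,3\}$, and
\[
G_0(y)\le c\big(w(1)-w(0)+\tau[w(2)-w(q)]\big)\le c\max\{c^3,F_2(-w)\}\le c.
\]

\medskip\noindent\emph{Case $h=5$.} Take $\omega=c$ and require $W(w)\le1$ for all pairs. If both pieces are active, $W_1$ has total length at most $1$, and \eqref{eq:split} gives $W(y)\le c(c^2+1)=1$. Otherwise, since $\min\{k,l\}\le1$, \eqref{eq:stall} gives $W(y)\le c\max\{1+c^2,2c\}=1$.

\medskip\noindent\emph{Case $h=6$.} Take $\omega=c$. Require $W(w)\le1$ for all pairs, and $W(w)\le c$ when $k+l\le2$. If both pieces are active, $W_1$ has total length at most $2$, so $W(y)\le c(c+1)=1$. If moreover $k+l\le2$, then $W_1=0$ and $W(y)\le c$. If a piece is inactive, \eqref{eq:stall} gives $W(y)\le c(1+c)=1$, and $W(y)\le c(c+c^2)=c$ when $k=l=1$. Pairs with a zero length are covered by (K1).

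\medskip\noindent\emph{Case $h\ge7$.} Here $a\ge2$, $a+b=h-2$ and $\sigma_a\le1\le\sigma_b\le\sigma_{a+1}\le2$. Also $c^2<1/3$ by Lemma~\ref{lem:rho}. Set
\[
\Omega=1+\sigma_b,\qquad\omega=c\Omega=\sigma_{b+1}=\sigma_{a+1}\sigma_b.
\]
We need the following inequalities, valid for all $k\ge0$ and all gaps $g,g'$:
\begin{equation}\label{eq:num}
c\omega\le1,\qquad\Omega\le\hi_g+\hi_{g'},\qquad\omega\lo_k\le\sigma_k+c^3,\qquad\omega(1+c)+c^3\le\Omega.
\end{equation}
The first follows from $\Omega\le3$, and the second from $\max\{g,g'\}\ge b$. For the third, $\omega\lo_k-\sigma_k$ is at most $(\omega-1)\sigma_a=c^{a+1}$ if $k\le a$, and at most $\omega-\sigma_b=c^{b+1}$ if $k\ge b$. The fourth says $\Omega(1-\sigma_2)\ge c^3$. For $h=7$ it is an equality, as $\sigma_2\sigma_3=1$. For $h\ge8$ it follows from $\sigma_3\le1$.

We also use \emph{balancing}: for fixed $i+j$, the product $\sigma_i\sigma_j$ grows as $|i-j|$ decreases. Indeed, it is a positive multiple of $1-c^i-c^j+c^{i+j}$.

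Define the \emph{budget} of a pair as $\Bd(W)=\hi_g\sigma_k+\hi_{g'}\sigma_l$, and add:
\begin{itemize}
\item[(K2)] $W(w)\le\Bd(W)$ for every pair with $k,l\ge1$;
\item[(K3)] $W(w)+w(t)-w(t-j)\le\Omega+\hi_g\sigma_j$ for every pair $W=(s,t,s',t')$ and $1\le j\le g'$.
\end{itemize}
If $g\le g'$, then $g\le a$ and $g'\ge b$, and balancing gives
\begin{equation}\label{eq:budget}
\Bd(W)\le\sigma_{g'}(1+\sigma_g)=\sigma_{g'}\sigma_{g+1}/c\le\sigma_b\sigma_{a+1}/c=\Omega.
\end{equation}
The case $g>g'$ is symmetric. Thus (K1) and (K2) imply \eqref{eq:allpairs}. Furthermore, any two pairs $U,U'$ with the same ends satisfy
\begin{equation}\label{eq:two}
U(w)+U'(w)\le\Bd(U)+\Omega,\qquad w\in K.
\end{equation}
If exactly one length of $U$ is positive, this is (K3) for $w$ or $-w$. Otherwise, it follows from (K2) and \eqref{eq:allpairs}.

Next, we control the budget when the ends move from $(t,t')$ to $(p,q)$, where $t'-h<p<t\le q<t'$. Let $\hat g=q-p-1$ and $\hat g'=h-2-\hat g$ be the new gaps. We claim that
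\begin{align}
\hi_{\hat g}\,\sigma_{p-t+j}&\le\hi_g\,\sigma_{j-1}\qquad(t-p\le j\le g'),\label{eq:move1}\\
\hi_{\hat g'}\,\sigma_{q-t}&\le\hi_g.\label{eq:move2}
\end{align}
For \eqref{eq:move1}, put $e=p-t+j\le j-1$. The claim is clear if $\hi_{\hat g}\le\hi_g$. Otherwise, $\hat g>g^*:=\max\{g,a\}$ and $\hi_{\hat g}=\sigma_{\hat g}$. Since $\hat g+e\le g+j-1\le h-3$, we get $e\le b-2\le g^*$. Balancing gives
\[
\sigma_{\hat g}\sigma_e\le\sigma_{g^*}\sigma_{e+\hat g-g^*}\le\hi_g\sigma_{j-1}.
\]
For \eqref{eq:move2}, note that $q-t\le\min\{g,\hat g\}$. Hence $\sigma_{q-t}\le\hi_g$, and $\sigma_{\hat g'}\sigma_{q-t}\le\sigma_{\hat g'}\sigma_{\hat g}\le\sigma_a\sigma_b=1$.

Inequality \eqref{eq:move1} and its symmetric version show that the pair $W_1$ of \eqref{eq:split} satisfies $\Bd(W_1)\le\hi_g\sigma_{k-1}+\hi_{g'}\sigma_{l-1}$. By \eqref{eq:num},
\begin{equation}\label{eq:step}
c\big(\Bd(W_1)+\Omega\big)\le\Bd(W).
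\end{equation}

\emph{Verification of (K2) for $y$.} If both pieces are active, combine \eqref{eq:split}, \eqref{eq:two} and \eqref{eq:step}. Otherwise, assume by symmetry that the fall is inactive. By \eqref{eq:stall}, \eqref{eq:num} and $\sigma_k,\sigma_l\ge c$,
\begin{align*}
\Bd(W)-W(y)&\ge(\hi_g-1)\sigma_k+(\hi_{g'}-c\omega)\sigma_l-c^3\\
&\ge c(\sigma_b-c\omega-c^2)=c\big(\sigma_b-c^2(2+\sigma_b)\big)\ge0.
\end{align*}
In particular, $W(y)\le\Omega$ for every pair.

\emph{Verification of (K3) for $y$.} Write $J=y(t)-y(t-j)$. If the rise $[t-j,t]$ is inactive, then $J\le c\omega\sigma_j\le\sigma_j$, and (K3) follows. In all cases $J\le\sigma_j+c^3$. So, by \eqref{eq:num}, (K3) also follows if $W(y)\le\omega(1+c)$.

We may thus assume that this rise is active and that $W(y)>\omega(1+c)$. By \eqref{eq:stall}, both pieces of $W$ are active. Apply \eqref{eq:split} with $p$ the last recovery time before $t$, so that $p\ge\max\{s,t-j\}$. Both lengths of $W_1$ are positive, since otherwise $W(y)\le c(\omega+\Omega)=\omega(1+c)$. Hence $W_1(w)\le\Bd(W_1)$.

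By Lemma~\ref{lem:split}-2), $J\le cW_3(w)$ with $W_3=(t-j,p,t,q)$. By \eqref{eq:move1} and \eqref{eq:move2}, $c\Bd(W_3)\le\hi_g\sigma_j$. Applying \eqref{eq:two} to $W_3$ and $W_2$, and then \eqref{eq:step} and \eqref{eq:budget}, we obtain
\[
W(y)+J\le c\big(\Bd(W_1)+\Omega+\Bd(W_3)\big)\le\Omega+\hi_g\sigma_j.
\]
Thus $y\in K$ in every case. \eop

\subsection{Waves on Rings}
A \emph{ring} of size $n\ge2$ and weight $c\in(0,1)$ is a network of the form
\[
x_i(t+1)=cx_{i-1}(t)+r_i-\beta_i\phi(x_i(t)),\qquad i\in\mathbb Z/n\mathbb Z.
\]
It has $\lambda_F(C)=c$. Given sequences $x_i$ solve it for a suitable $r$ exactly when
\begin{equation}\label{eq:ring}
x_i(t+1)-cx_{i-1}(t)-\beta_i\chi_i(t)\quad\text{is independent of $t$, for each $i$.}
\end{equation}

\begin{lemma}\label{lem:ring}
Let $h\ge4$, and let $c>\rho_h$ be sufficiently close to $\rho_h$. Then, some ring of weight $c$ has a non-critical solution of minimal period $h$. For $h=2m\ge6$, the ring can have size $m$.
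\end{lemma}

\textit{Proof}. We say that a sequence $Z$ \emph{generates} a binary sequence $\eta$ at level $\theta$ if $Z(t)>\theta$ whenever $\eta(t+1)=1$, and $Z(t)<\theta$ otherwise.

\emph{Case $h\ge6$.} Let $\eta$ be the indicator of $\{1,\dots,a+1\}$ modulo $h$, and let
\[
Z(t)=\sum_{k\ge0}c^k\eta(t+k)=\eta(t)+cZ(t+1).
\]
Since $0<(1-c)Z<1$, the difference $Z(t+1)-Z(t)$ is negative when $\eta(t)=1$ and positive otherwise. Hence, $Z$ generates $\eta$ as soon as $Z(0)>Z(a+1)$ and $Z(a)>Z(-1)$. Summing the series,
\[
\delta:=Z(0)-Z(a+1)=\frac{\sigma_{a+1}-1-c^{b+1}\sigma_a}{1-c^h}=\frac{(1-c)(\sigma_a\sigma_b-1)}{1-c^h},
\]
and $Z(a)-Z(-1)=1-c\delta$. Both quantities are positive for $c$ slightly above $\rho_h$. For any $n$ such that $h$ divides $2n$, set
\begin{equation}\label{eq:wave}
x_i(t)=Z(t-1-2i)-\theta.
\end{equation}
Then $\chi_i(t)=\eta(t-2i)$, and \eqref{eq:ring} holds with $\beta_i=1$.

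\emph{Case $h=5$.} Let $\eta$ be the indicator of $\{1,2\}$ modulo $5$. The periodic solution of $Z(t)=\eta(t)-cZ(t+3)$ is given by
\[
(1+c^5)\big(Z(0),\dots,Z(4)\big)=(c^2+c^4,\ 1+c^2,\ 1-c^3,\ -c-c^3,\ c^4-c).
\]
It generates $\eta$, since $c^2+c^3+c^4-1=(1+c)(c+c^3-1)>0$. Take $n=10$, $\beta_i=1$ and $x_i(t)=(-1)^i(Z(t-1-4i)-\theta)$. Then $\chi_i(t)-(-1)^i\eta(t-4i)$ is constant in $t$, and \eqref{eq:ring} holds.

\emph{Case $h=4$.} Let $\eta$ and $\eta'$ be the indicators of $\{1,2\}$ and $\{2\}$ modulo $4$, and let $\gamma=c^2$. The periodic solution of
\[
Z(t)=cZ'(t+1)+\eta(t),\qquad Z'(t)=cZ(t)+c\eta'(t)
\]
is given by
\[
(1-\gamma^4)\big(Z(0),\dots,Z(3)\big)=(\gamma+2\gamma^2,\ 1+2\gamma,\ 1+\gamma^3+\gamma^4,\ \gamma^2+2\gamma^3).
\]
We have $Z(1)>Z(0)>Z(3)$. Moreover, $Z(0)-Z(2)$ and $Z(1)-Z(2)-1$ are positive multiples of $\gamma^2+\gamma-1>0$. So $Z$ and $Z'$ generate $\eta$ and $\eta'$ at some levels $\theta$ and $\theta'$. Condition \eqref{eq:ring} holds with $n=8$, $\beta_{2j}=1$, $\beta_{2j+1}=c$ and
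\[
x_{2j}(t)=Z(t-1-3j)-\theta,\qquad x_{2j+1}(t)=Z'(t-2-3j)-\theta'.
\]

In all cases, no entry of the solution vanishes, and $\eta$ has minimal period $h$. \eop

\textit{Proof of Theorem~\ref{th:per}}. Let $x$ be a solution of minimal period $h\ge2$. By Lemma~\ref{lem:switch}, each $(u_i,\chi_i,y_i)$ is a relay triple. Put $v_i=N(x_i)=N(y_i)$. Lemma~\ref{lem:norm} gives
\[
\rho_hv_i\le N(u_i)\le(Cv)_i.
\]
Since $v\ge0$ and $v\ne0$, it follows that $\lambda_F(C)\ge\rho_h$.

To exclude equality, take a small $\varepsilon>0$. Then $x+\varepsilon\one$ has the same pattern as $x$ and no zero entry. It solves \eqref{eq:model} with $r$ replaced by $r+\varepsilon(I-C)\one$. The periodic response to this fixed pattern depends continuously on $C$. It therefore keeps its signs when $C$ is replaced by $(1-\varepsilon')C$, for small $\varepsilon'>0$. The bound just proved gives $(1-\varepsilon')\lambda_F(C)\ge\rho_h$.

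Conversely, let $\rho_h<\lambda<1$. Take the ring of Lemma~\ref{lem:ring} with $c<\lambda$. Add a disjoint ring of size $2$ and weight $\lambda$, resting at a positive equilibrium. \eop

\begin{example}
Take the ring with $n=3$, $c=2/3>\rho_6$, $r=35\cdot\one$ and $\beta=70\cdot\one$. It has the solution
\[
(3,-57,33)\to(57,-33,-3)\to(33,3,-57)\to(-3,57,-33)\to\cdots,
\]
which changes sign every three steps and has period $6$.
\end{example}

\section{Aperiodic Trajectories}\label{sec:aper}
We now show that \cite[Theorem~8]{S25} fails without non-criticality. A ring serves as a clock, and it drives two further organizations along an irrational rotation.

\begin{theorem}\label{th:aper}
Let $m\ge3$ be odd and $\rho_{2m}<c<1$. There exist a network of $m+2$ organizations with $\lambda_F(C)=c$ and a nonempty open set of initial states with the following property. Every trajectory starting in this set has no zero entry at any time, is not asymptotically periodic, and has a Cantor set as its set of accumulation points.
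\end{theorem}

\textit{Proof}. \emph{Step 1: a contracted rotation.} This step recalls a known construction \cite{LN1,LN2}. Let $\gamma=c^2$ and fix an irrational $\alpha\in(0,1)$. Define the $1$-periodic functions
\[
E(\vartheta)=\lfloor\vartheta+\alpha\rfloor-\lfloor\vartheta\rfloor,\qquad
\Psi(\vartheta)=\sum_{j\ge1}\gamma^{j-1}\big(\mu-E(\vartheta-j\alpha)\big),
\]
where $\mu$ is chosen so that $\Psi(1-\alpha)=0$. Then $\Psi(\vartheta+\alpha)=\gamma\Psi(\vartheta)+\mu-E(\vartheta)$. On $[0,1)$, the function $E$ is the indicator of $[1-\alpha,1)$, and
\[
\Psi(\vartheta)=\frac{\mu}{1-\gamma}+(1-\gamma)\sum_{j\ge1}\gamma^{j-1}\lfloor\vartheta-j\alpha\rfloor.
\]
Thus $\Psi$ is strictly increasing and right-continuous on $[0,1)$. For $k\ge0$, it jumps by $(1-\gamma)\gamma^k$ at the fractional part $\vartheta_k$ of $(k+1)\alpha$, and $\vartheta_k\ne1-\alpha$. Let $z_k=\Psi(\vartheta_k)-(1-\gamma)\gamma^k/2$ be the midpoint of this jump, and let $e_k=E(\vartheta_k)$. Then
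\begin{equation}\label{eq:rot}
z_{k+1}=\gamma z_k+\mu-e_k,\qquad e_k=1-\phi(z_k),\qquad|z_k|\ge\tfrac12(1-\gamma)\gamma^k.
\end{equation}
The sequence $e_k$ has the irrational mean $\alpha$, so it is not eventually periodic.

\emph{Step 2: the clock.} Take the solution \eqref{eq:wave} of period $2m$ on a ring of size $m$ and weight $c_0\in(\rho_{2m},c)$. Its total value $S(t)=\sum_{i=1}^mx_i(t)$ is $2$-periodic. Since $m$ is odd, $\sum_i\chi_i(t)$ alternates between $(m+1)/2$ and $(m-1)/2$. Summing \eqref{eq:ring} over $i$ shows that $S$ is not constant. Shift time so that $S(0)>S(1)$.

\emph{Step 3: two more organizations.} Fix $0<\delta<(1-c_0)/2$. Add organizations with states $\xi_1,\xi_2$, each holding a fraction $c$ of the other and a fraction $\delta$ of every member of the ring:
\[
\xi_j(t+1)=c\xi_{3-j}(t)+\delta S(t)+r'_j-\beta'\phi(\xi_j(t)),\qquad j=1,2.
\]
The full matrix $C$ is block triangular and nonsingular. It has zero diagonal, column sums below one, and $\lambda_F(C)=c$. Set
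\[
L=\frac{\delta(S(0)-S(1))}{1+c}>0,\qquad r'_j=-\delta S(1)-cL+\beta'd_j,
\]
where $d_1+cd_2=c\mu$ and $d_2+cd_1=c(1-\mu)$. Write $\xi_j(t)=\beta'\zeta_j(t)$ for even $t$, and $\xi_j(t)=L+\beta'\zeta_j(t)$ for odd $t$. Then
\[
\zeta_j(t+1)=c\zeta_{3-j}(t)+d_j-\phi(\xi_j(t)).
\]
Start from $\zeta_1(0)=-\zeta_2(0)=cz_0$. The $\zeta_j$ are bounded independently of $\beta'$. Hence, for small $\beta'>0$, both $\xi_j$ are at least $L/2$ at all odd times. Consequently,
\begin{align*}
\zeta_1(2k+2)&=\gamma\zeta_1(2k)+c\mu-c\phi(\zeta_2(2k)),\\
\zeta_2(2k+2)&=\gamma\zeta_2(2k)+c(1-\mu)-c\phi(\zeta_1(2k)).
\end{align*}
By \eqref{eq:rot} and induction, $\zeta_1(2k)=-\zeta_2(2k)=cz_k$. The pattern is not eventually periodic, so the trajectory is not asymptotically periodic, by Lemma~\ref{lem:pattern}.

\emph{Step 4: accumulation points and openness.} The closures of $\Psi([0,1-\alpha))$ and $\Psi([1-\alpha,1))$ are Cantor sets. Indeed, they have no isolated points by right-continuity and strict monotonicity, and no interior because the jumps are dense. The $\vartheta_k$ are dense in $[0,1)$ along each residue class of $k$ modulo $m$. Once this class and $e_k$ are fixed, the full states at times $2k$ and $2k+1$ are injective affine functions of $z_k$. The accumulation points thus form a finite union of Cantor sets, which is a Cantor set.

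Finally, by \eqref{eq:rot}, there is $\varepsilon>0$ such that every entry of the state at time $t$ has modulus at least $\varepsilon c^t$. The eigenvalues $\pm c$ of $C$ are simple and the others have modulus $c_0<c$, so $\|C^t\|_\infty\le Hc^t$ for some $H$. By induction on $t$, an initial perturbation of norm less than $\varepsilon/H$ changes no sign and creates no zero entry. The perturbed trajectory has the same pattern and the same accumulation points. \eop

Let $\lambda_{\rm c}(n)$ be the infimum of $\lambda_F(C)$ over the networks with at most $n$ organizations that have a non-convergent trajectory. Define $\lambda_{\rm p}(n)$ in the same way, for trajectories that are not asymptotically periodic.

\begin{corollary}\label{cor}
For every $n\ge5$,
\[
\tfrac12+2^{-n-6}\le\lambda_{\rm c}(n)\le\lambda_{\rm p}(n)<\tfrac12+2^{-n+3}.
\]
Moreover, given $\lambda\in(0,1)$, all trajectories of all networks with $\lambda_F(C)=\lambda$ are asymptotically periodic if and only if $\lambda\le1/2$. In that case, they all converge.
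\end{corollary}

\textit{Proof}. Theorem~\ref{th:conv} gives the lower bound and the case $\lambda\le1/2$. For the upper bound, use Theorem~\ref{th:aper} and Lemma~\ref{lem:rho} with the odd number $m\in\{n-3,n-2\}$. For $\lambda>1/2$, use Theorem~\ref{th:aper} with $c=\lambda$ and $m$ large. \eop

\section{Conclusions}\label{sec:conc}
For networks of arbitrary size, $\lambda_F(C)=1/2$ is the exact limit up to which convergence is guaranteed. It is also the exact limit up to which asymptotic periodicity is guaranteed without non-criticality. Above it, each period $h\ge4$ appears at its own explicit threshold $\rho_h$. These are worst-case thresholds, and a particular network above them may still converge.

For a bounded number of organizations, Corollary~\ref{cor} determines the distance of the threshold from $1/2$ only up to a constant factor. Lemma~\ref{lem:ring} gives $\lambda_{\rm c}(n)\le\rho_{2n}$ for $n\ge3$, and we leave open whether equality holds.

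\end{document}
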